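\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\vspace{1ex}}
\def\real{\mathbb{R}}
\def\one{\mathbf{1}}

\begin{document}

\title{The Cost of the Angle Condition in Line-Search Algorithms along the Newton Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bergou, Diouane and Gratton derived from cubic regularization a line search along the Newton direction. They stated a bound of order $\epsilon_d^{-9/2}\epsilon^{-3/2}$ on the iterations needed to reduce the gradient norm to $\epsilon$, when the absolute cosine between this direction and the gradient stays above $\epsilon_d$. We determine the best dimension-free bound for exact Newton directions, $\epsilon_d\le 1/4$ and small $\epsilon$. It is of order $N=\sqrt{L}\,\Delta\,(\epsilon_d\epsilon)^{-3/2}$, where $L$ is the Lipschitz constant of the Hessian and $\Delta$ is the initial gap. Their algorithm attains this order once its Cauchy test is removed; with that test it can need order $\epsilon^{-2}$ iterations. No deterministic line search does better, even if it is given the objective on the whole of each search line. When $N\le 2^{1/(4\epsilon_d)}$, the same lower bound holds on a single convex function for all methods that move in the span of past Newton directions, even with full knowledge of the objective. On this function the angle condition holds at each of the counted iterates that lies in a level set prescribed in advance. The examples have dimension of order $N$.
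\end{abstract}

\section{Introduction}

A basic task in unconstrained optimization is to find a point where the gradient of a smooth function $f$ has norm at most $\epsilon$. Suppose that the Hessian of $f$ is $L$-Lipschitz and that $f(x_0)-\inf f\le\Delta$. Cubic regularization \cite{NP} then needs $\mathcal O(T)$ iterations, where $T=\sqrt L\,\Delta\,\epsilon^{-3/2}$, and its adaptive version ARC \cite{CGT11} has the same order in $\epsilon$. This order is optimal in a large class of second-order methods \cite{CGT17} and, in high dimension, among all algorithms that use derivatives \cite{CDHS}.

Line-search (LS) algorithms along the Newton direction need only one linear solve per iterate, but their guarantees are weaker. With unit steps, order $\epsilon^{-2}$ iterations may be needed when the Hessian is Lipschitz along the path of the iterates \cite{CGT17}. With Wolfe or exact searches, the iterates may fail to approach a stationary point \cite{Mas,JT}. Known remedies add other search directions \cite{RW} or, for convex problems, assume smoothness in the local Hessian norm \cite{H22,H24}.

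Bergou, Diouane and Gratton \cite{BDG}, extending \cite{BDG17}, showed that ARC in a suitable iteration dependent norm is itself an LS algorithm along the Newton direction, which they call LS-ARC. They assume that the absolute cosine between this direction and the gradient is at least $\epsilon_d$, and their bound \cite[Theorem 4.2]{BDG} is of order $\epsilon_d^{-9/2}\epsilon^{-3/2}$. They point out that the first factor can be large. For the value $\epsilon_d=10^{-3}$ of their experiments, it exceeds $10^{13}$. We ask how much of this factor is due to the Newton direction, and how much to the step lengths or the analysis. The lower bounds of \cite{CGT17,CDHS} do not involve $\epsilon_d$, and the examples of \cite{Mas,JT} concern particular searches and give no rate under an angle condition. We know of no earlier lower bound for this problem that grows with $1/\epsilon_d$.

In this paper, we show that the unavoidable factor is $\epsilon_d^{-3/2}$. Put $N=T\epsilon_d^{-3/2}$. A small change in the analysis of \cite{BDG} gives an $\mathcal O(N)$ bound for LS-ARC without its Cauchy test, and an example in two variables shows that this test has to be removed. Our main results are two matching lower bounds, valid for $\epsilon_d\le1/4$ and $T$ above an absolute constant.

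The first one (Theorem \ref{th:ls}) uses nonconvex functions and holds in this whole range. It covers every deterministic rule that chooses the step length from the gradients and Hessians at the iterates and the values of $f$ on the search lines. The second one (Theorem \ref{th:span}) requires $N\le2^{1/(4\epsilon_d)}$, that is, $N\le 2^{250}$ when $\epsilon_d=10^{-3}$. It gives one convex function on which every sequence moving in the span of its past Newton directions needs order $N$ iterations. The angle condition holds during these iterations at all iterates in a prescribed level set. In this range, neither convexity, momentum, randomization nor exact subspace minimization improves on LS-ARC for methods that stay in that level set.

Both lower bounds exceed the complexity of cubic regularization by the factor $\epsilon_d^{-3/2}$. Both concern exact Newton directions, which LS-ARC allows, and use examples whose dimension is of order $N$.

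Section \ref{sec:frame} describes the framework and proves the upper bound. Section \ref{sec:scale} contains a scaling argument shared by the two lower bounds, which are proved in Sections \ref{sec:ls} and \ref{sec:span}. Section \ref{sec:concl} concludes.

\section{LS Framework Using the Newton Direction}\label{sec:frame}

\subsection{Assumptions}

We write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $s_k^Q=-H_k^{-1}g_k$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms of matrices and tensors. Numbered statements of \cite{BDG} refer to its arXiv version.

\begin{assumption}\label{asm:f}
The function $f$ is twice continuously differentiable on a Euclidean space, its Hessian is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Angle condition at $x_k$]\label{asm:angle}
The matrix $H_k$ is nonsingular and $|g_k^\top s_k^Q|\ge\epsilon_d\|g_k\|\|s_k^Q\|$.
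\end{assumption}

We call $x_k$ \emph{admissible} if $\|g_k\|>\epsilon$ and Assumption \ref{asm:angle} holds at $x_k$. We measure complexity by the number of consecutive admissible iterates $x_0,x_1,\ldots$. During these iterations an algorithm has not terminated, and no safeguard based on the angle test has been triggered. Throughout, $L,\Delta,\epsilon>0$, $0<\epsilon_d\le1$, and
\[
T=\sqrt L\,\Delta\,\epsilon^{-3/2},\qquad N=T\epsilon_d^{-3/2}.
\]

\subsection{An Upper Bound for the LS-ARC Algorithm}

Let $m_k^Q(s)=f(x_k)+g_k^\top s+\frac12s^\top H_ks$ and $m_k(s)=m_k^Q(s)+\frac13\sigma_k\|s\|_{M_k}^3$. We recall the following facts from \cite[Theorems 3.1, 3.2 and 4.1]{BDG}. Let $\varpi_k$ be the angle between $g_k$ and $s_k^Q$, and let $\beta_k$ lie between two fixed positive constants. LS-ARC uses a positive definite matrix $M_k$ for which
\begin{equation}\label{eq:gM}
\|g_k\|_{M_k}^2=\beta_k\Big(\frac52-\frac32\cos^2\varpi_k+2\,\frac{\sin^4\varpi_k}{\cos^2\varpi_k}\Big)\|g_k\|^2 .
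\end{equation}
With $\hat\sigma_k=\sigma_k\beta_k^{3/2}$, the trial step $s_k=\delta_ks_k^Q$ is a stationary point of $m_k$, determined by
\begin{equation}\label{eq:delta}
(1-\delta_k)\,g_k^\top s_k^Q+\hat\sigma_k|\delta_k|\delta_k\|s_k^Q\|^3=0,\qquad g_k^\top s_k<0 .
\end{equation}
The parameter $\sigma_k\ge\sigma_{\min}>0$ is multiplied by a fixed factor until $s_k$ passes the \emph{ratio test} and the \emph{Cauchy test},
\[
f(x_k)-f(x_k+s_k)\ge\eta\big(f(x_k)-m_k^Q(s_k)\big),\qquad m_k(s_k)\le\min_{t\ge0}m_k(-tg_k),
\]
where $0<\eta<1$. It is not increased otherwise. Then $x_{k+1}=x_k+s_k$.

\begin{theorem}\label{th:upper}
Let Assumption \ref{asm:f} hold. At an admissible iterate, the ratio test is passed whenever $\hat\sigma_k\ge L/(3(1-\eta))$. If $x_0,\ldots,x_J$ are admissible and are generated by steps (\ref{eq:delta}) that pass the ratio test, with $0<\underline\sigma\le\hat\sigma_k\le\overline\sigma$, then
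\[
J\le\frac{2\Delta}{\eta\,\underline\sigma}\Big(\frac L2+\frac{\overline\sigma}{\epsilon_d}\Big)^{3/2}\epsilon^{-3/2}.
\]
In particular, the constant choice $\hat\sigma_k=L$ gives $J\le6N$.
\end{theorem}

\begin{proof}
Multiplying (\ref{eq:delta}) by $\delta_k$ gives $g_k^\top s_k+s_k^\top H_ks_k=-\hat\sigma_k\|s_k\|^3$. Hence
\[
f(x_k)-m_k^Q(s_k)=-\tfrac12g_k^\top s_k+\tfrac12\hat\sigma_k\|s_k\|^3\ge\tfrac12\hat\sigma_k\|s_k\|^3 .
\]
The first claim follows from $f(x_k+s_k)\le m_k^Q(s_k)+\frac L6\|s_k\|^3$.

Next, $g_k+H_ks_k=(1-\delta_k)g_k$. By (\ref{eq:delta}) and the angle condition, $|1-\delta_k|\|g_k\|\le\hat\sigma_k\|s_k\|^2/\epsilon_d$. For $k<J$ we obtain
\[
\epsilon<\|g_{k+1}\|\le(L/2+\overline\sigma/\epsilon_d)\|s_k\|^2,\qquad f(x_k)-f(x_{k+1})\ge\tfrac12\eta\,\underline\sigma\|s_k\|^3,
\]
and summation gives the bound. For $\hat\sigma_k=L$ we may take $\eta=2/3$, and $3(3/2)^{3/2}<6$.
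\end{proof}

Without the Cauchy test, backtracking keeps $\hat\sigma_k$ in an interval independent of $\epsilon$ and $\epsilon_d$, so the complexity is $\mathcal O((\epsilon_d\epsilon)^{-3/2})$. If $H_k$ is positive definite, then $s_k$ minimizes $m_k$ and the Cauchy test is always passed. For indefinite Hessians the test can force $\sigma_k$ to be large. The bound on $\sigma_k$ in \cite[Lemma 4.1]{BDG} does not account for this, and the next example shows that \cite[Theorem 4.2]{BDG} fails if the test is kept.

\begin{proposition}\label{pr:cauchy}
Let $\epsilon,\epsilon_d\le1/2$. There is a function of two variables, satisfying Assumption \ref{asm:f} with absolute constants $L$ and $\Delta$, on which LS-ARC with the Cauchy test needs $\Omega(\epsilon^{-2})$ iterations, although Assumption \ref{asm:angle} holds at every iterate.
\end{proposition}

\begin{proof}
Let $\omega$ be smooth and compactly supported, with $\omega(z)=-z^2/2$ on $[-1,1]$. Take $f(y,z)=\frac12\epsilon^2y^2+\omega(z)$ and $x_0=(1/\epsilon,-\epsilon)$. At $x_k=\tau x_0$ with $0<\tau\le1$, we have
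\[
g_k=\tau(\epsilon,\epsilon),\qquad s_k^Q=-x_k,\qquad -\cos\varpi_k=\frac{1-\epsilon^2}{\sqrt{2(1+\epsilon^4)}}\ge\frac12,\qquad \frac{g_k^\top H_kg_k}{\|g_k\|^2}\le-\frac38 .
\]
Thus $0<\delta_k<1$, and all iterates have this form. By (\ref{eq:gM}), $\|g_k\|_{M_k}^2\le7\beta_k\|g_k\|^2$, so that
\[
\min_{t\ge0}m_k(-tg_k)-f(x_k)\le\min_{t\ge0}\Big(-\frac3{16}t^2+7\hat\sigma_kt^3\Big)=-\frac{c_0}{\hat\sigma_k^2}
\]
with an absolute constant $c_0>0$. Since $s_k^\top H_ks_k>0$, we have $m_k(s_k)-f(x_k)\ge-\|g_k\|\|s_k\|$. Also $\hat\sigma_k\|s_k\|^2\le\|g_k\|$ by (\ref{eq:delta}). The Cauchy test therefore implies $\|g_k\|\|s_k\|\ge c_0\|s_k\|^4/\|g_k\|^2$, whence $\|s_k\|\le\sqrt2\,c_0^{-1/3}\epsilon$. Termination requires $\tau\le1/\sqrt2$, hence a total displacement of at least $(1-1/\sqrt2)/\epsilon$.
\end{proof}

\section{On the Scaling of the Examples}\label{sec:scale}

From now on $x_0=0$, $\epsilon_d\le1/4$ and $G=1/(4\epsilon_d)\ge1$. Both examples use a fixed $C^\infty$ function $\theta$, with $\theta''$ and $\theta'''$ bounded, such that
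\begin{equation}\label{eq:theta}
(q-1)_+\le\theta(q)\le q_+,\quad 0\le\theta'\le1,\quad \theta''(q)>0\ \text{ for }q>0,\quad \theta'\le\theta''\ \text{ near }0 .
\end{equation}
For instance, let $\theta''$ be the probability density proportional to $e^{-q-1/q}$ on $q>0$, dilated to have mean one, and put $\theta(q)=\int(q-t)_+\theta''(t)\,dt$. The last property holds because $\theta''$ is nondecreasing near $0$.

Let $K\ge1$ be an absolute constant, large enough for the two constructions below. Given an integer $n$, we call a $C^\infty$ function $F$ \emph{normalized} if $F(0)=0$ and, everywhere,
\[
\|\nabla F\|\le Kn^{2/3},\qquad\|\nabla^2F\|\le K,\qquad\|\nabla^3F\|\le K .
\]
To obtain a function that is bounded below, we compose $F$ with
\[
\psi(t)=5n\log\big(1+e^{t/(5n)}\big).
\]

\begin{lemma}\label{lm:scale}
There is an absolute constant $c>0$ with the following property. If $T\ge1/c$, there are a power of two $n$ with $8G^{3/2}\le cN\le n\le N$, and numbers $\gamma,\lambda>0$, such that for every normalized $F$:
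\begin{enumerate}[i)]
\item $f(x)=\gamma\,\psi(F(x/\lambda))$ satisfies Assumption \ref{asm:f};
\item $\|\nabla f(\lambda x)\|>\epsilon$ whenever $F(x)\ge-5n$ and $\|\nabla F(x)\|\ge G/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K_1=5K^3$, $c=\frac12(64K_1)^{-3/2}$, $\lambda^2=16K_1\epsilon/(LG)$ and $\gamma=L\lambda^3/K_1$. Then $cN\ge\epsilon_d^{-3/2}=8G^{3/2}$. Let $n$ be the power of two with $cN<n\le2cN$.

We have $0<\psi'<1$, $0<\psi''\le1/n$ and $|\psi'''|\le1/n^2$. The chain rule gives $\|\nabla^3(\psi\circ F)\|\le K^3+3K^2+K\le K_1$, so $\nabla^2f$ is $L$-Lipschitz. Moreover $f>0$ and
\[
f(0)\le5n\gamma\le L\lambda^3n=\frac{n\Delta}{2cN}\le\Delta .
\]
Finally $\psi'(t)>1/4$ for $t\ge-5n$. Under the conditions of ii), this gives $\|\nabla f(\lambda x)\|\ge\gamma G/(8\lambda)=2\epsilon$.
\end{proof}

The numbers $\gamma$ and $\lambda$ do not depend on $F$, and the scaling preserves Newton lines and angles. We therefore describe the iterates as if the objective were $\psi\circ F$.

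\section{Complexity Analysis of Deterministic LS Algorithms}\label{sec:ls}

A \emph{deterministic LS algorithm} sets $x_{k+1}=x_k+t_ks_k^Q$. Here $t_k\in\real$ is any function of the problem parameters and of the data
\[
x_i,\quad g_i,\quad H_i,\quad \big(f(x_i+ts_i^Q)\big)_{t\in\real},\qquad 0\le i\le k .
\]
This includes the LS-ARC and LS-TR algorithms of \cite{BDG}, unit steps, and Armijo, Wolfe, nonmonotone and exact searches.

We use a resisting oracle in the sense of \cite{NY}. The gradient has a large component along one variable $z$, while the Newton direction points mostly along a new coordinate $y_j$. A penalty in $y_j$ limits the decrease on the search line. The gradient of this penalty must later be cancelled, since otherwise such gradients would accumulate and violate the angle condition.

Let $\phi(s)=2\theta(|s|-1)$. Then $\phi=0$ on $[-1,1]$, $|\phi'|\le2$ and $\phi(s)\ge(2|s|-4)_+$. Let $b$ be smooth and supported in $[-1/4,1/4]$, with $b(0)=0$ and $b'(0)=1$. Let $\chi:\real\to[0,1]$ be smooth, with $\chi(t)=0$ for $t\le1$ and $\chi(t)=1$ for $t\ge2$. For a list $\xi=(\xi_1,\ldots,\xi_m)$ of $m<n$ real numbers and $v=(y,z)\in\real^n\times\real$, define
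\begin{equation}\label{eq:Fxi}
F_\xi(v)=Gz+\sum_{i=1}^n\phi(y_i)-\sum_{i=1}^m\phi'(\xi_i)\,b(y_i-\xi_i)\,\chi(Y_i),\qquad Y_i=\sum_{l>i}\phi(8y_l).
\end{equation}
For $j\le m+1$, put $d_j=(e_j,-1/G)$ and $v^j=\sum_{i<j}\xi_id_i$, and let $\Lambda_j$ be the line $v^j+\real d_j$.

\begin{lemma}\label{lm:Fxi}
There is an absolute constant $C$ such that $\|\nabla F_\xi\|\le G+C\sqrt n$ and $\|\nabla^2F_\xi\|,\|\nabla^3F_\xi\|\le C$ for every list $\xi$. Moreover, for $j\le m+1$:
\begin{enumerate}[i)]
\item near $\Lambda_j$, the function $F_\xi$ equals $F_{(\xi_1,\ldots,\xi_{j-1})}$;
\item $F_\xi\ge-2j$ on $\Lambda_j$;
\item at $v^j+sd_j$ with $|s|<1/8$, we have $G^2\le\|\nabla F_\xi\|^2\le G^2+4$, $\nabla F_\xi^\top d_j=-1$ and $\nabla^2F_\xi\,d_j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $v$, and let $\mathcal J$ be the set of $i\le m$ with $|\xi_i|>1$ and $|y_i-\xi_i|<1/2$. The terms of the last sum in (\ref{eq:Fxi}) with $i\notin\mathcal J$ vanish near $v$. For $l\in\mathcal J$ we have $|y_l|>1/2$, so $\phi(8y_l)>4$. Hence $\chi(Y_i)=1$ near $v$ for every $i\in\mathcal J$ except possibly the largest. Near $v$, the function $F_\xi-Gz$ is thus a separable sum plus at most one term $-\phi'(\xi_i)b(y_i-\xi_i)\chi(Y_i)$.

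The separable sum has bounded partial derivatives, and its second and third derivative tensors are diagonal. The derivatives of $\chi(Y_i)$ vanish unless $Y_i\le2$. Since $\phi\ge0$, we have $(\phi')^2\le2\|\phi''\|_\infty\phi$, so $\|\nabla Y_i\|$ is bounded by an absolute constant on that set. The second and third derivatives of $Y_i$ are diagonal with bounded entries. This proves the derivative bounds.

At $v^j+sd_j$ we have $y=(\xi_1,\ldots,\xi_{j-1},s,0,\ldots,0)$. Thus $Y_i=0$ for $i\ge j$, which gives i). Since $b(0)=0$,
\[
F_\xi(v^j+sd_j)=\sum_{i<j}\big(\phi(\xi_i)-\xi_i\big)+\phi(s)-s\ge-2j .
\]
Now let $|s|<1/8$. The partial derivative of $F_\xi$ in $z$ is $G$. The one in $y_i$ is $0$ for $i\ge j$, and $\phi'(\xi_i)(1-\chi(Y_i))$ for $i<j$. The latter can be nonzero only for the last $i<j$ with $|\xi_i|>1$. None of these values depends on $s$, because $\phi(8s)=0$. This proves iii).
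\end{proof}

It remains to make $d_j$ the unique Newton direction. As in \cite{JT}, we do so by a perturbation that leaves the line searches unchanged.

\begin{theorem}\label{th:ls}
Let $\epsilon_d\le1/4$ and $T\ge1/c$. For every deterministic LS algorithm, there are an integer $n$ with $cN\le n\le N$ and a function $f\in C^\infty(\real^{2n+1})$ satisfying Assumption \ref{asm:f}, such that $x_0,\ldots,x_{n-1}$ are all admissible.
\end{theorem}

\begin{proof}
Take $n$ from Lemma \ref{lm:scale} and write $x=(v,w)\in\real^{n+1}\times\real^n$. Let the rows of $Z_j$ form an orthonormal basis of $d_j^\perp$. Put $\nu=1/(8n)$, and let $\mu>0$ be a number depending only on $n$, specified below.

\emph{The answers.} We build the list $\xi$ as the algorithm runs, starting from the empty list. At iteration $k$ the list has some length $j-1\le k$, and $x_k=(v^j+sd_j,0)$ with $|s|\le k\nu<1/8$. We say that $x_k$ is \emph{attached} to $j$. We give the algorithm the data of the function
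\begin{equation}\label{eq:answer}
\psi\big(F_\xi(v)+\mu\,w^\top Z_j(v-v^j)\big).
\end{equation}
Since $Z_jd_j=0$, the gradient and Hessian at $x_k$ are
\[
g_k=\begin{pmatrix}\psi'\nabla F_\xi\\0\end{pmatrix},\qquad
H_k=\begin{pmatrix}B&\mu\psi'Z_j^\top\\ \mu\psi'Z_j&0\end{pmatrix},\qquad
B=\psi'\nabla^2F_\xi+\psi''\nabla F_\xi\nabla F_\xi^\top .
\]
By Lemma \ref{lm:Fxi}, $Bd_j=-\psi''\nabla F_\xi$ and $d_j^\top Bd_j=\psi''>0$. If $H_k(\bar v,\bar w)=0$, the second block row shows that $\bar v$ is a multiple of $d_j$. Multiplying the first row by $d_j^\top$ gives $\bar v=0$, and then $\bar w=0$. Hence $H_k$ is nonsingular, $s_k^Q=(\psi'/\psi'')(d_j,0)$, and
\[
\frac{|g_k^\top s_k^Q|}{\|g_k\|\|s_k^Q\|}\ge\frac1{\sqrt{2(G^2+4)}}\ge\frac1{4G}=\epsilon_d .
\]
For $k<n-1$, the algorithm returns a point $x_{k+1}=(v^j+s'd_j,0)$. If $|s'|\le(k+1)\nu$, we keep the list. Otherwise we append $\xi_j=s'$, so that $x_{k+1}=(v^{j+1},0)$. In both cases $x_{k+1}$ has the required form.

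\emph{One function for all the answers.} Let $\xi$ now be the final list. Suppose that $x_k$ is attached to $j$ and $x_l$ to a larger index. The coordinate $y_j$ of $x_k$ has absolute value at most $k\nu$. That of $x_l$ is $\xi_j$, and $|\xi_j|>(k+1)\nu$. Iterates attached to different indices are therefore more than $\nu$ apart.

Let $\omega_j$ be the indicator of the $\nu/2$-neighborhood of the iterates attached to $j$, convolved with a fixed mollifier of radius $\nu/4$. It equals $1$ near those iterates and $0$ near all other iterates. It is supported in the unit ball around $(v^j,0)$, and its derivatives have bounds depending only on $n$. Define
\[
F(v,w)=F_\xi(v)+\mu\sum_j\omega_j(v,w)\,w^\top Z_j(v-v^j).
\]
We can fix $\mu=\mu(n)$ before the run so that the added term has derivatives of orders one to three bounded by $1$. Since $G\le n^{2/3}$, Lemma \ref{lm:Fxi} shows that $F$ is normalized.

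By Lemma \ref{lm:Fxi} i), $\psi\circ F$ agrees with the function (\ref{eq:answer}) of iteration $k$, both near $x_k$ and on the search line $\Lambda_j\times\{0\}$. The algorithm applied to $\psi\circ F$ therefore generates $x_0,\ldots,x_{n-1}$. At these points $F\ge-2n$ and $\|\nabla F\|\ge G$, so Lemma \ref{lm:scale} completes the proof.
\end{proof}

For $\epsilon_d\le1/4$ and $T\ge1/c$, Theorems \ref{th:upper} and \ref{th:ls} place the optimal complexity of deterministic LS algorithms between $cN$ and $6N+1$.

\section{Convex Problems Using the Span of Newton Directions}\label{sec:span}

The previous example is nonconvex and depends on the algorithm. We now construct one convex function that is hard for all sequences with
\begin{equation}\label{eq:span}
x_0=0,\qquad x_{k+1}\in\operatorname{span}\{s_0^Q,\ldots,s_k^Q\}.
\end{equation}
The coefficients are arbitrary and may depend on all of $f$.

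The function is a smoothed maximum of $n$ linear forms, and each Newton direction reaches at most one new form. Such chains are classical for gradients \cite{NY,CDHS}. The difficulty here is to keep the angle condition wherever the sequence goes. We will make the Newton direction close to a monotone vector, and choose the Euclidean structure so that monotone vectors are short.

Throughout this section $n=2^p$ with $3\le p\le G$. We write $\one_I$ for the indicator vector of $I\subset\{1,\ldots,n\}$, and use $\one$, $\one_{\le k}$ and $\one_{>k}$ in the same sense. A \emph{dyadic interval} of level $r$ is a set $\{i2^r+1,\ldots,(i+1)2^r\}\subset\{1,\ldots,n\}$. For $r\ge1$, its left and right halves are denoted by $I'$ and $I''$.

\subsection{A Smoothed Maximum in a Weighted Haar Basis}

Put $\alpha_r=\min\{r,\sqrt p\}$. Let $A$ be the $n\times n$ matrix whose first column is $G\one$ and whose other columns are $\alpha_r(\one_{I'}-\one_{I''})$, one for each dyadic interval $I$ of level $r\ge1$. The columns are orthogonal, so $A$ is invertible. We denote its rows by $a_j^\top$. The next lemma is a weighted form of the classical dyadic factorization of the triangular matrix of ones. A logarithmic loss in such factorizations is unavoidable \cite{KP}, and it is the source of the restriction $p\le G$.

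\begin{lemma}\label{lm:haar}
For all $j$ and $k$, we have $\|a_j\|\le\sqrt2\,G$ and $\|A^{-1}\one_{\le k}\|\le\sqrt2$. If $j$ and $l$ lie in one dyadic interval of level $r$, then $\|a_j-a_l\|\le2r^{3/2}$.
\end{lemma}

\begin{proof}
The nonzero entries of $a_j$ are $G$ and one entry $\pm\alpha_r$ for each level. Thus $\|a_j\|^2\le G^2+p^2\le2G^2$. Two rows in one interval of level $r$ differ only at levels at most $r$, and $\sum_{i\le r}\alpha_i^2\le r^3$.

In the expansion of $\one_{\le k}$ in the columns of $A$, the first coefficient is $k/(nG)\le1$. The coefficient of $I$ vanishes unless $I$ contains both $k$ and $k+1$. There is at most one such interval per level, and its coefficient is at most $1/(2\alpha_r)$ in absolute value. Hence $\|A^{-1}\one_{\le k}\|^2\le1+\frac14(\frac{\pi^2}6+1)<2$.
\end{proof}

Put $\ell_r=(3/2)^r$, $h_0=0$ and $h_r=2h_{r-1}+2+\ell_r$. For $u\in\real^n$, let $V_{\{j\}}(u)=u_j$. For a dyadic interval $I$ of level $r\ge1$, let
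\begin{equation}\label{eq:V}
V_I=V_{I'}+\ell_r\,\theta\Big(\frac{V_{I''}-V_{I'}-h_{r-1}-2}{\ell_r}\Big).
\end{equation}
Finally, set $V=V_{\{1,\ldots,n\}}$.

\begin{lemma}\label{lm:V}
The function $V$ is convex, $V(0)=0$, and $\nabla V(u)$ is a probability vector. Moreover:
\begin{enumerate}[i)]
\item $\max_ju_j-5n\le V(u)\le\max_ju_j$;
\item if $u_l<u_k+2$ for all $l>k$, then near $u$ the function $V$ does not depend on $u_{k+1},\ldots,u_n$;
\item the second and third derivatives of $x\mapsto V(Ax)$ are bounded by an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
The right-hand side of (\ref{eq:V}) is convex in $(V_{I'},V_{I''})$, with nonnegative partial derivatives $1-\theta'$ and $\theta'$. The first claims follow by induction. Induction and (\ref{eq:theta}) also give
\[
\max_{j\in I}u_j-h_r\le V_I(u)\le\max_{j\in I}u_j .
\]
Since $h_p=2^p\sum_{r=1}^p(2+\ell_r)2^{-r}\le5n$, this proves i).

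For ii), take $l>k$, and let $I$ be the smallest dyadic interval containing $k$ and $l$. Then $k\in I'$ and $l\in I''$, so $V_{I''}<u_k+2\le V_{I'}+h_{r-1}+2$. Thus $V_I=V_{I'}$ near $u$. The variable $u_l$ enters $V$ only through $V_I$.

For iii), differentiate along $u=A(x+t\bar x)$ with $\|\bar x\|=1$, and put $D=V_{I''}-V_{I'}$. Both $\dot V_{I'}$ and $\dot V_{I''}$ are convex combinations of the numbers $a_j^\top\bar x$, $j\in I$. By Lemma \ref{lm:haar}, $|\dot D|\le2r^{3/2}$. We have
\begin{align*}
\ddot V_I&=(1-\theta')\ddot V_{I'}+\theta'\ddot V_{I''}+\theta''\dot D^2/\ell_r,\\
\dddot V_I&=(1-\theta')\dddot V_{I'}+\theta'\dddot V_{I''}+3\theta''\dot D\ddot D/\ell_r+\theta'''\dot D^3/\ell_r^2 .
\end{align*}
The first identity gives $|\ddot V_I|\le C_2:=4\|\theta''\|_\infty\sum_{r\ge1}r^3/\ell_r<\infty$ for all $I$. The second then gives
\[
|\dddot V|\le\sum_{r\ge1}\Big(12C_2\|\theta''\|_\infty\frac{r^{3/2}}{\ell_r}+8\|\theta'''\|_\infty\frac{r^{9/2}}{\ell_r^2}\Big)<\infty .
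\]
Polarization yields the bounds on the tensor norms.
\end{proof}

\subsection{The Newton Directions}

The Hessian of $V$ is singular. We add two small convex terms that select the Newton direction. Let $\vartheta(q)=\theta(nq)/n$. Define $S_n=u_n$ and, for $j=n-1,\ldots,1$,
\[
q_j=S_{j+1}-u_j,\qquad S_j=u_j+\vartheta(q_j).
\]
With $\varphi(t)=\sqrt{1+t^2}-1$, $\tau>0$ and $0<\mu\le1/(2n)$, put
\[
E(u)=\sum_{j<n}(S_j-u_j),\qquad P(u)=\sum_{j=1}^n\varphi(u_j),\qquad\Phi=V+\tau E+\mu P .
\]
As in Lemma \ref{lm:V}, each $S_j$ is convex and $\nabla S_j$ is a probability vector supported on $\{j,\ldots,n\}$. Since $S_j\ge\max\{u_j,S_{j+1}-1/n\}$, we have
\begin{equation}\label{eq:S}
S_j\ge u_j,\qquad S_j\ge\max_{l\ge j}u_l-1 .
\end{equation}
So $E$ is convex and nonnegative, $\Phi(0)=0$, and $\nabla^2\Phi$ is positive definite. Write $\vartheta_j'=\vartheta'(q_j)$ and $\vartheta_j''=\vartheta''(q_j)$. Then $\nabla S_j=e_j+\vartheta_j'\nabla q_j$ and $\nabla^2S_j=\vartheta_j''\nabla q_j\nabla q_j^\top+\vartheta_j'\nabla^2S_{j+1}$. It follows that
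\begin{equation}\label{eq:E}
\nabla E=\sum_{j<n}\vartheta_j'\nabla q_j,\qquad\nabla^2E=\sum_{j<n}W_j\vartheta_j''\,\nabla q_j\nabla q_j^\top,\qquad 1\le W_j(u)\le n .
\end{equation}

We call $k<n$ a \emph{cut} of $u$ if $q_k\le0$. At a cut $\vartheta_k'=\vartheta_k''=0$, and at any other index $\vartheta_k''>0$. By (\ref{eq:S}), a cut satisfies $u_l\le u_k+1$ for all $l>k$, so Lemma \ref{lm:V} ii) applies to it.

We have $\one^\top\nabla\Phi\ge1-\mu n\ge1/2$. Hence there is a unique multiple $d(u)$ of $(\nabla^2\Phi)^{-1}\nabla\Phi$ with $\nabla\Phi^\top d(u)=1$. Let $U_k=\operatorname{span}\{e_1,\ldots,e_k\}$ and $U_0=\{0\}$.

\begin{lemma}\label{lm:chain}
If $u\in U_k$ and $k\le n-2$, then $d(u)\in U_{k+1}$.
\end{lemma}

\begin{proof}
We have $S_j=0$ for $j>k$, so $k+1,\ldots,n-1$ are cuts. Hence $\nabla S_{k+1}=e_{k+1}$, and $\nabla q_j\in U_{k+1}$ for $j\le k$. By (\ref{eq:E}), both $\nabla E$ and the range of $\nabla^2E$ lie in $U_{k+1}$. The same holds for $V$, because $k+1$ is a cut. Finally, $\nabla P\in U_k$ and $\nabla^2P$ is diagonal. Thus $\nabla\Phi\in U_{k+1}$, and the invertible matrix $\nabla^2\Phi$ maps $U_{k+1}$ onto itself.
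\end{proof}

\begin{lemma}\label{lm:short}
Fix $\tau>0$ and a compact set $\mathcal K\subset\real^n$. For all sufficiently small $\mu$, we have $\|A^{-1}d(u)\|\le2$ for every $u\in\mathcal K$.
\end{lemma}

\begin{proof}
The vector $d=d(u)$ minimizes $\bar d^\top\nabla^2\Phi\,\bar d$ subject to $\nabla\Phi^\top\bar d=1$. Compare it with a multiple of $\one$, and use $\nabla^2V\one=\nabla^2E\one=0$ and $\varphi''\le1$. This gives
\begin{equation}\label{eq:kappa}
\nabla^2\Phi\,d=\kappa\nabla\Phi,\qquad 0<\kappa=d^\top\nabla^2\Phi\,d\le4n\mu .
\end{equation}
In particular $\sum_j\varphi''(u_j)d_j^2\le4n$, so $d$ is bounded on $\mathcal K$ uniformly in $\mu$. If the lemma fails, there is a sequence along which $\mu\to0$, $u\to u^*$ and $d\to d^*$, with $\|A^{-1}d^*\|\ge2$. We will prove that
\begin{equation}\label{eq:mono}
1=d_1^*\ge d_2^*\ge\cdots\ge d_n^*\ge0 .
\end{equation}
Then $d^*$ is a convex combination of the vectors $\one_{\le k}$, which contradicts Lemma \ref{lm:haar}.

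\emph{Indices that are not cuts of $u^*$.} By (\ref{eq:kappa}), $(d^*)^\top\nabla^2E(u^*)d^*=0$. By (\ref{eq:E}), $\nabla q_j(u^*)^\top d^*=0$ whenever $j$ is not a cut. At $u^*$ we thus have $\vartheta_j'\nabla q_j^\top d^*=\vartheta_j''\nabla q_j^\top d^*=0$ for every $j<n$. Therefore $\nabla S_j(u^*)^\top d^*=d_j^*$ for every $j$, and
\begin{equation}\label{eq:diff}
\nabla q_j(u^*)^\top d^*=d_{j+1}^*-d_j^* .
\end{equation}
So $d_j^*=d_{j+1}^*$ unless $j$ is a cut. The probability vector $\nabla V(u^*)$ vanishes beyond the first cut, if there is one, so $d^*$ equals $d_1^*$ on its support. Also $\nabla E(u^*)^\top d^*=0$. Passing to the limit in $\nabla\Phi^\top d=1$ gives $d_1^*=1$.

\emph{Cuts of $u^*$.} Put $\Sigma_k=\sum_{j>k}\varphi''(u_j^*)d_j^*$, and let $k$ be a cut of $u^*$. We multiply the first equation of (\ref{eq:kappa}) by $\one_{>k}^\top$. Near $u^*$, the function $V$ contributes nothing to either side. The recursion for $\nabla S_j$ gives
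\[
\one_{>k}^\top\nabla q_j=0\ \ (j>k),\qquad\one_{>k}^\top\nabla q_k=1,\qquad 0\le\one_{>k}^\top\nabla q_j=\prod_{l=j+1}^k\vartheta_l'\le\vartheta_k'\ \ (j<k).
\]
Since $q_k(u^*)\le0$, we have $\vartheta_k'\to0$ along the sequence, and eventually $\vartheta_k'\le\vartheta_k''$ by (\ref{eq:theta}). The first fact gives $\one_{>k}^\top\nabla\Phi\to0$, so the right-hand side is $o(\mu)$. On the left, $\vartheta_j''\nabla q_j^\top d\to0$ for each $j$. By the second fact, the terms $j<k$ of (\ref{eq:E}) contribute $\vartheta_k''\,o(1)$. Using (\ref{eq:diff}) for the term $j=k$, we obtain
\[
\tau W_k\vartheta_k''\big(d_{k+1}^*-d_k^*+o(1)\big)+\mu\big(\Sigma_k+o(1)\big)=0 .
\]
Here $\tau W_k\vartheta_k''\ge0$ and $\mu>0$. Consequently
\begin{equation}\label{eq:sign}
\Sigma_k\,(d_k^*-d_{k+1}^*)\ge0 .
\end{equation}
This inequality also holds when $k$ is not a cut, since its second factor is then zero.

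\emph{Monotonicity.} Let $l$ be the last index with $d_l^*\ne0$, and let $\varsigma$ be the sign of $d_l^*$. If $k<l$ and $\varsigma d_j^*>0$ for $k<j\le l$, then $\varsigma\Sigma_k>0$, and (\ref{eq:sign}) gives $\varsigma d_k^*\ge\varsigma d_{k+1}^*$. By backward induction, $\varsigma d_1^*\ge\cdots\ge\varsigma d_l^*>0$. Since $d_1^*=1$, this proves (\ref{eq:mono}).
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{th:span}
Let $\epsilon_d\le1/4$, $T\ge1/c$ and $N\le2^{1/(4\epsilon_d)}$, and let $R\ge0$ be given. There are an integer $n$ with $cN\le n\le N$ and a function $f\in C^\infty(\real^n)$, satisfying Assumption \ref{asm:f} and with an everywhere positive definite Hessian, such that for every sequence (\ref{eq:span}) and every $k<n$:
\begin{enumerate}[i)]
\item $\|g_k\|>\epsilon$;
\item if $f(x_k)\le f(x_0)+R$, then Assumption \ref{asm:angle} holds at $x_k$.
\end{enumerate}
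\end{theorem}

\begin{proof}
Take $n=2^p$, $\gamma$ and $\lambda$ from Lemma \ref{lm:scale}. Since $8\le n\le N\le2^G$, we have $3\le p\le G$. The derivatives of orders one to three of $E$ and $P$ are bounded on $\real^n$. We can therefore fix $\tau>0$ so that, for all small $\mu$, those of $x\mapsto(\tau E+\mu P)(Ax)$ are bounded by $1/2$.

Let $F(x)=\Phi(Ax)$. The gradient of $V(Ax)$ is a convex combination of the vectors $a_j$. Its first entry is $G$ and its norm is at most $\sqrt2\,G$. Hence
\begin{equation}\label{eq:grad}
G/2\le\|\nabla F\|\le2G
\end{equation}
everywhere, and $F$ is normalized by Lemma \ref{lm:V} iii). Let $f$ be given by Lemma \ref{lm:scale}.

The Hessian $\psi'\nabla^2F+\psi''\nabla F\nabla F^\top$ of $\psi\circ F$ is positive definite. It maps $A^{-1}d(Ax)$ to a positive multiple of $\nabla F(x)$. The Newton direction of $\psi\circ F$ at $x$ is therefore a negative multiple of $A^{-1}d(Ax)$. This is the known invariance of Newton lines under affine maps and increasing transformations; see \cite{Shes} for the latter.

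By Lemma \ref{lm:chain} and induction, every sequence (\ref{eq:span}) for $\psi\circ F$ satisfies $Ax_k\in U_k$ for $k<n$. The last entry of $Ax_k$ is then zero, so $F(x_k)\ge V(Ax_k)\ge-5n$. With (\ref{eq:grad}) and Lemma \ref{lm:scale}, this proves i).

The level condition in ii) becomes $F(x_k)\le R'$, where $R'=\psi^{-1}(\psi(0)+R/\gamma)$. Since $P\ge0$, it places $Ax_k$ in the closed set
\[
\mathcal K=\{u:\ u_n=0,\ V(u)+\tau E(u)\le R'\},
\]
which does not depend on $\mu$. When $u_n=0$, we have $V(u)\ge\max_ju_j-5n$ and, by (\ref{eq:S}), $E(u)\ge-\min_ju_j-1$. Thus $\mathcal K$ is compact. We now fix $\mu$ small enough for Lemma \ref{lm:short}. Since $\nabla F^\top A^{-1}d=1$, the absolute cosine at $x_k$ is
\[
\frac1{\|\nabla F(x_k)\|\,\|A^{-1}d(Ax_k)\|}\ge\frac1{4G}=\epsilon_d .
\]
\end{proof}

The choice $R=0$ covers all descent methods, and all nonmonotone methods that stay in the initial level set. The Cauchy test is always passed on this function, so the matching bound of Theorem \ref{th:upper} applies to LS-ARC as stated in \cite{BDG}.

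Item i) puts no restriction on the steps. For fixed $L$, $\Delta$ and $\epsilon$ with $T\ge1/c$, the hypotheses hold for all small $\epsilon_d$, and $n\to\infty$ as $\epsilon_d\to0$. Without an angle condition, the methods (\ref{eq:span}) therefore admit no bound in terms of $L$, $\Delta$ and $\epsilon$ alone, even on convex problems.

The example is easy for other directions. Indeed, $\nabla F(0)=a_1$, and $a_j^\top a_1\ge G^2-p$ for all $j$, because two rows of $A$ have opposite signs in at most one entry. Hence $F(-ta_1)\le-t(G^2-2G)\to-\infty$ as $t\to\infty$, and one sufficiently long gradient step reaches $\|\nabla f\|\le\epsilon$.

\section{Conclusions}\label{sec:concl}

For $\epsilon_d\le1/4$ and small $\epsilon$, the optimal dimension-free complexity of a deterministic line search along the exact Newton direction is of order $\sqrt L\,\Delta\,(\epsilon_d\epsilon)^{-3/2}$. The step length proposed in \cite{BDG} attains this order when it is used with the ratio test alone. As long as this quantity is at most $2^{1/(4\epsilon_d)}$, the same step length is also optimal on convex problems, among all methods that combine past Newton directions and stay in a prescribed level set.

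We have not determined the largest range of parameters in which the convex result holds. Our examples have growing dimension and unbounded level sets, so they do not exclude better bounds that depend on the dimension or on a diameter. They also do not apply to truncated Krylov solvers, whose directions can be much closer to the gradient than the exact Newton direction is.

\end{document}
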